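# The Minimax Rate of $(0,\delta)$-Local Differential Privacy in Distributed Online Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic quantization can provide $(0,\delta)$-local differential privacy over an infinite horizon while preserving exact convergence. This paper determines the best convergence rate that any algorithm with this guarantee can have. The rate is found up to universal constants, for every number of agents $m$, dimension, time, level of data heterogeneity and vector of individual privacy budgets. The lower bound allows arbitrary interaction and real-valued messages. A quantized algorithm attains it at all times on every strongly connected directed graph. For well-conditioned problems, ordinary stochastic rounding suffices. Gaussian and Laplace noise, calibrated to the same guarantee, can have an error larger by a factor of order $\sqrt m$. In that regime, quantization matches the accuracy of a trusted curator.

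## 1 Introduction

In distributed online stochastic optimization, agents receive streams of samples and cooperate to minimize the average of their expected losses. Their messages can reveal individual samples. Local differential privacy (LDP) limits what is revealed to an adversary who reads every message. It is usually obtained by adding noise, and this can be compatible with exact convergence and a finite budget over an infinite horizon [2, 3].

Quantization is another source of randomness. Wang and Başar [4] showed that it gives $(0,\delta)$-differential privacy at each iteration. Zhang, Kui, Ma and Wu [1] let the quantization step decay and obtained $(0,\delta_i)$-LDP for the entire infinite run, with almost sure convergence on directed graphs. They also argue that their quantizer costs nothing in convergence rate. That comparison is with the same iteration without quantization, so two questions remain. What is the best possible rate under $(0,\delta_i)$-LDP? Is quantization only a convenient substitute for noise, or can it do better?

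Existing lower bounds do not answer these questions. The federated bounds of [5], matched for heterogeneous data in [6], require $\delta=o(1/(mt))$ for $t$ samples per agent, and they restrict the interaction. The bounds of [7, 8] concern small $\delta$ or Gaussian differential privacy. The $(0,\delta)$ notion, also called total variation privacy [9], is better understood for a single data holder. There, Ullah et al. [10] attain empirical risk $\min\{(\delta t)^{-1/2},\sqrt d/(\delta t)\}$, and the coupling method of [11] gives lower bounds for histograms. Contraction bounds for one sample per agent appear in [12].

This paper answers both questions. Suppose that all budgets equal $\delta$ and that the gradients of the local objectives differ by at most $\zeta$. The optimal excess risk $r_t$ in dimension $d$ at time $t$ then satisfies

$$
r_t^2\asymp\min\left\{1,\ \frac1{mt}+\min\left\{\frac1{\delta mt},\ \frac d{\delta^2mt^2},\ \frac{\sqrt d\,(\zeta+t^{-1/2})}{\delta mt}+\frac d{\delta^2m^2t^2}\right\}\right\}.\tag{1}
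$$

The first entry of the inner minimum corresponds to keeping a $\delta$-fraction of the data, and the second to adding Gaussian noise. The third, which decays as $t^{-3/2}$ for homogeneous data and large $m$, is to our knowledge new. The contributions are as follows.

1) We prove a lower bound for all interactive algorithms and arbitrary individual budgets (Theorem 4).

2) We match it for convex losses, with no logarithmic loss, by a quantized algorithm that is private over the infinite horizon (Theorems 1 and 3). For well-conditioned problems, the unmodified quantizer of [1] matches it (Theorem 2).

3) We prove that Gaussian and Laplace mechanisms are polynomially suboptimal for this guarantee, and we give a lower bound for general $(\epsilon,\delta_i)$ (Theorem 5).

Several ingredients come from earlier work. The dependence of rounding variance on the size of the input is used in [14]. Suresh et al. [13] obtain, without privacy, a quantization error of the same shape as the last two entries of (1). Sampling clients and records to obtain total variation stability appears in [15]. We also use dithering [16], the stability of gradient descent [17, 18], and Jayram's inequality [19], which was brought to distributed estimation in [20].

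**Notations.** $\|\cdot\|$ is the Euclidean norm, $e_j$ is a standard basis vector, and $\mathbf 1$ is the all-ones vector. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

## 2 Problem Formulation and Preliminaries

### 2.1 Distributed Online Stochastic Optimization

At each time $t=1,2,\dots$, agent $i\in[m]$ receives a sample from an unknown distribution $\Phi^i$. All samples are independent. The problem is

$$
F^*=\min_{\theta\in\Theta}F(\theta),\qquad F=\frac1m\sum_{i=1}^m f_i,\qquad f_i(\theta)=\mathbb E_{x\sim\Phi^i}\,l_i(\theta,x),\tag{2}
$$

where $f_i$ is finite and $\nabla f_i=\mathbb E\nabla l_i$. A minimizer is denoted by $\theta^*$. Unless stated otherwise, $\Theta$ is the unit ball of $\mathbb R^d$.

**Assumption 1.** Each $l_i(\cdot,x)$ is convex on $\mathbb R^d$ with $L$-Lipschitz gradient, and $\|\nabla l_i(\theta,x)\|\le1$ on $\Theta$.

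**Assumption 2.** For a known $\zeta\in[0,2]$, we have $\|\nabla f_i-\nabla f_j\|\le\zeta$ on $\Theta$ for all $i,j$.

**Assumption 3.** The directed communication graph is strongly connected, with diameter at most $\tau$, where $\tau\ge1$.

The value $\zeta=2$ imposes no restriction. Assumption 3 holds for the union of the two graphs in [1]. It allows any message to be broadcast by relaying.

### 2.2 Local Differential Privacy

**Definition 1 (Algorithm).** After each sampling instant, the agents exchange a prescribed finite number of messages. A message is a measurable function of the sender's samples and private coins, the public coins, and earlier messages. The *transcript* consists of all public coins and messages. The estimate $\theta_t\in\Theta$ is a function of the transcript up to time $t$.

**Definition 2 (LDP).** An algorithm is $(\epsilon,\delta_i)$-LDP if, whenever two collections of streams differ in one sample of agent $i$, the laws $P,P'$ of the infinite transcript satisfy $P(\mathcal S)\le e^\epsilon P'(\mathcal S)+\delta_i$ for every event $\mathcal S$. Here $\delta_i\in(0,1]$.

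Thus $(0,\delta_i)$-LDP means $\mathrm{TV}(P,P')\le\delta_i$. For densities $p,p'$, put

$$
H^2(P,P')=1-\int\sqrt{pp'},\qquad \mathsf T(P,P')=\frac12\int\frac{(p-p')^2}{p+p'}.
$$

Both are jointly convex, and $H$ is a Hilbertian metric. We use the standard relations

$$
H^2\le\mathsf T\le2H^2,\qquad \mathsf T\le\mathrm{TV}\le\sqrt2\,H,\tag{3}
$$

$$
\mathsf T\left(\tfrac{1+\gamma}2P+\tfrac{1-\gamma}2P',\ \tfrac{1-\gamma}2P+\tfrac{1+\gamma}2P'\right)=\gamma^2\,\mathsf T(P,P').\tag{4}
$$

If $b$ is a fair sign and $\Pi\sim P_b$, then $\mathbb E\big[(\mathbb E[b\mid\Pi])^2\big]=\mathsf T(P_+,P_-)$.

### 2.3 Stochastic Quantizers

Let $U_0,U_1,U_2$ be fresh independent uniform vectors on $[-\frac12,\frac12]^d$, and let $\lfloor\cdot\rceil$ round each coordinate to the nearest integer. Define

$$
Q_h(y)=h\lfloor y/h+U_1\rceil,\qquad \tilde Q_h(y)=h\big(\lfloor y/h+U_0+U_1+U_2\rceil-U_0\big).\tag{5}
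$$

The first is the quantizer of [1]. In the second, $U_0$ is public, $U_1,U_2$ are private, and only the integer vector is sent. The value $\tilde Q_h(y)$ determines both that vector and $U_0$ almost surely.

**Lemma 1.** a) $Q_h$ is unbiased, $\mathbb E\|Q_h(y)-y\|^2\le h\min\{dh/4,\|y\|_1\}$, and $\mathrm{TV}(Q_h(y),Q_h(y'))\le\|y-y'\|_1/h$.

b) The law of $\tilde Q_h(y)-y$ does not depend on $y$. It has mean zero and second moment $dh^2/4$. Moreover, $H^2(\tilde Q_h(y),\tilde Q_h(y'))\le\frac58\|y-y'\|^2/h^2$.

**Proof.** a) A coordinate at distance $z$ from the nearest grid point has variance $z(h-z)$. Since $0$ is a grid point, $z\le|y_j|$. With a common $U_1$, the two roundings of coordinate $j$ differ with probability at most $|y_j-y_j'|/h$.

b) For each fixed $x$, the vector $\lfloor x+U_0\rceil-x-U_0$ is uniform on the cube. Hence each error coordinate is $h$ times a sum of three independent uniform variables. The density $p$ of this sum is $\frac34-x^2$ for $|x|\le\frac12$ and $\frac12(\frac32-|x|)^2$ for $\frac12\le|x|\le\frac32$. Thus $\int (p')^2/p\le\frac23+4<5$. A shift by $x$ has $H^2\le\frac{x^2}8\int(p')^2/p$, and $H^2$ is subadditive over independent coordinates. ∎

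## 3 Optimal Locally Differentially Private Algorithms

We first define the rate for general budgets. For $r\ge0$, let

$$
V_{i,t}(r)=\frac1t+\frac1{\delta_it}\min\left\{1,\ \frac d{\delta_it},\ \sqrt d\,\big(\zeta+t^{-1/2}+r\big)\right\}.\tag{6}
$$

**Definition 3 (Rate).** A number $r>0$ is *feasible at time $t$* if some probability vector $w\in\mathbb R^m$ satisfies

$$
\zeta\,\|w-\mathbf 1/m\|_1\le r,\qquad \sum_i w_i^2\,V_{i,t}(r)\le r^2.\tag{7}
$$

Let $r_t$ be the minimum of $1$ and the least feasible number.

For $\lambda\ge1$, we have $V_{i,t}(\lambda r)\le\lambda V_{i,t}(r)$ and $V_{i,t/\lambda}(\lambda r)\le\lambda^2V_{i,t}(r)$. Hence the feasible numbers form a closed half-line, and

$$
r_t\le r_n\le(t/n)\,r_t\qquad(n\le t).\tag{8}
$$

The first algorithm works in epochs and lets one random agent speak for each group of agents. Consider an epoch with $n$ samples per agent and $r=r_n<1$. Take $w$ from (7) at time $n$, and write

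$$
v=\zeta+n^{-1/2}+r,\qquad s_i=\frac{\sqrt d}{\delta_in},\qquad V_{i,n}(r)=\frac1n+\min\left\{\frac1{\delta_in},\ s_i^2,\ s_iv\right\}.
$$

Agent $i$ has type I, II or III according to the first entry that attains this minimum. For type III, put $\ell_i=w_is_i/v$, so that $\ell_i\ge w_i$. Discard the agents with $w_i=0$ and the type III agents with $\ell_i>2r/v$. Renormalize the remaining weights to a probability vector $w'$. A group $G$ has weight $W_G=\sum_{i\in G}w_i'$ and a quantization level $\nu_G$, defined as follows.

- An agent of type I forms its own group, with $\nu_G=w_i(\delta_in)^{-1/2}$.
- An agent of type II forms its own group, with $\nu_G=w_is_i$.
- Agents of type III are sorted by decreasing $\ell_i$ and grouped consecutively. Let $\ell_G$ be the value for the first member of $G$. The group is closed as soon as $W_G\ge\ell_G$, or when the list ends. Put $\nu_G=v\ell_G$.

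**Lemma 2.** We have $w'\le2w$ and

$$
\zeta\|w'-\mathbf 1/m\|_1\le2r,\qquad \sum_{G\text{ of type III}}W_G^2\le\frac{54r^2}{v^2},\qquad \sum_G\nu_G^2\le7r^2.\tag{9}
$$

**Proof.** By (7), $\sum_{\rm III}w_i\ell_i\le r^2/v^2$. The discarded weight is therefore at most $r/(2v)\le\frac12$. This gives $w'\le2w$ and $\|w'-w\|_1\le r/v$, and the first bound follows.

Let $G$ be a type III group with predecessor $G^-$. Then $\ell_G\le\ell_{G^-}\le W_{G^-}$, so $\ell_G^2\le\sum_{i\in G^-}w_i'\ell_i$. Adding the first group gives $\sum\ell_G^2\le6r^2/v^2$. The second bound follows from $W_G\le3\ell_G$. The third follows because types I and II contribute at most $r^2$. ∎

---

**Algorithm 1: Quantized optimization with elected speakers**

For $n=1,2,4,\dots$, run one epoch on samples $n,\dots,2n-1$, with fresh coins. If $r_n=1$, the epoch outputs $0$. Otherwise form the groups above.

**Parameters:** a number of rounds $K\ge1$, and

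$$
\hat L=L\max\left\{1,\frac1{n\min_i\delta_i}\right\},\qquad \eta=\frac1{Kr+2\hat L},\qquad h_G=5\nu_G\sqrt{K/d}.
$$

a) Using public coins, each group independently elects a speaker $I_G$, with $\mathbb P(I_G=i)=w_i'/W_G$.

b) Put $n_i=\max\{1,\lfloor\delta_in\rfloor\}$ and $\pi_i=\min\{1,\delta_in\}$ for type I, and $n_i=n$, $\pi_i=1$ otherwise. Speaker $i$ chooses $n_i$ of its $n$ samples uniformly without replacement and draws $B_i\sim\mathrm{Bernoulli}(\pi_i)$. It sets $\hat f_i=\frac{B_i}{\pi_in_i}\sum_x l_i(\cdot,x)$, summed over the chosen samples.

c) Set $\vartheta_0=0$. For $k=0,\dots,K-1$, the speakers broadcast their quantized gradients, and all agents compute

$$
\vartheta_{k+1}=\mathrm{Proj}_\Theta\Big(\vartheta_k-\eta\sum_G\tilde Q_{h_G}\big(W_G\nabla\hat f_{I_G}(\vartheta_k)\big)\Big).
$$

d) Output $\bar\vartheta=\frac1K\sum_{k=1}^K\vartheta_k$. The estimate $\theta_t$ is the latest output.

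---

The second algorithm needs no elections or public coins. It uses the $\ell_1$ gradient bound of [1] and allows nonconvex individual losses.

**Assumption 4.** $\Theta\ni0$ is a closed convex subset of the unit ball, and $\|\nabla l_i(\theta,x)\|_1\le1$ on $\Theta$. The function $F$ is $L$-smooth and $(L/\kappa)$-strongly convex on $\mathbb R^d$, and $\nabla F(\theta^*)=0$.

---

**Algorithm 2: Gradient descent with dynamic stochastic rounding**

Set $\vartheta_0=0$ and $q=1+1/(4\kappa)$. For $k=0,1,\dots$:

a) Agent $i$ collects $n_k=\lceil q^k\rceil$ new samples and computes their average gradient $g_k^i$ at $\vartheta_k$.

b) It broadcasts $y_k^i=Q_h(g_k^i)$ with $h=2/(\delta_in_k)$.

c) All agents set $\vartheta_{k+1}=\mathrm{Proj}_\Theta\big(\vartheta_k-L^{-1}\sum_iw_iy_k^i\big)$. Here $w$ satisfies (7) at time $n_k$ with $r=r_{n_k}$, or is uniform if $r_{n_k}=1$. The estimate $\theta_t$ is the latest iterate.

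---

For equal budgets, uniform weights are optimal in (7), so Algorithm 2 does not need to know $\zeta$.

### 3.1 Convergence Analysis

**Theorem 1.** Under Assumptions 1–3, each epoch of Algorithm 1 satisfies $\mathbb EF(\bar\vartheta)-F^*\le Cr_n+\hat L/K$. If $K\ge\hat L/r_n$ in every epoch, then

$$
\mathbb EF(\theta_t)-F^*\le Cr_t\qquad\text{for all }t\ge1,
$$

and $F(\theta_t)\to F^*$ almost surely.

**Proof.** The case $r_n=1$ is immediate. Otherwise, put $\hat F=\sum_GW_G\hat f_{I_G}$ and $F'=\sum_iw_i'f_i=\mathbb E\hat F$. The function $\hat F$ is convex and $\hat L$-smooth. By Lemmas 1 and 2, the epoch is projected gradient descent on $\hat F$ with additive errors $\xi_k$. These errors are i.i.d., centered, independent of the samples and of steps a) and b), and satisfy $\mathbb E\|\xi_k\|^2\le44Kr^2$.

Since $\eta\hat L\le\frac12$, smoothness and the projection inequality give

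$$
\hat F(\vartheta_{k+1})-\hat F(\theta^*)\le\frac{\|\vartheta_k-\theta^*\|^2-\|\vartheta_{k+1}-\theta^*\|^2}{2\eta}+\langle\xi_k,\theta^*-\vartheta_k\rangle+\eta\|\xi_k\|^2.
$$

Averaging and using $\eta K\le1/r$, we obtain

$$
\mathbb E\hat F(\bar\vartheta)-F'(\theta^*)\le45r+\hat L/K.\tag{10}
$$

It remains to compare $\hat F(\bar\vartheta)$ with $F'(\bar\vartheta)$. Let $\vartheta_k'$ be the iterates obtained with the same errors from another convex $\hat L$-smooth objective $\tilde F$. Gradient steps and projections are nonexpansive, so

$$
\|\bar\vartheta-\bar\vartheta'\|\le\eta\sum_{k<K}\|\nabla\hat F(\vartheta_k')-\nabla\tilde F(\vartheta_k')\|.\tag{11}
$$

First condition on the speakers and the chosen positions. The terms $\frac{B_i}{\pi_i}l_i(\cdot,x)$ in $\hat F$ are independent, because $B_i$ is random only if $n_i=1$. Form $\tilde F$ by replacing one such term by $f_i$. The difference $D=f_i-\frac{B_i}{\pi_i}l_i(\cdot,x)$ satisfies $\mathbb ED(\bar\vartheta')=0$. It is $\Lambda$-Lipschitz on $\Theta$, where $\Lambda=1+B_i/\pi_i$ and $\mathbb E\Lambda^2\le4/\pi_i$. By (11), $\mathbb ED(\bar\vartheta)\le4W_G/(r\pi_in_i)$.

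Group $G$ therefore contributes at most $4W_G^2/(r\pi_in_i)$ to $\mathbb E\sum_GW_G(f_{I_G}-\hat f_{I_G})(\bar\vartheta)$. For type I, we have $\pi_in_i\ge\delta_in/2$. Thus types I and II contribute at most $32r$ in total, by (7). Type III contributes at most $216r$, by (9) and $nv^2\ge1$.

Next, for a type III group, put $f_G=\sum_{i\in G}w_i'f_i/W_G$, and form $\tilde F$ by replacing $\hat f_{I_G}$ by $f_G$. The new iterates are independent of the group's speaker and samples. Hence (11) gives

$$
\mathbb E\|\bar\vartheta-\bar\vartheta'\|\le W_G(\zeta+n^{-1/2})/r.
$$

The function $f_G-f_{I_G}$ is $\zeta$-Lipschitz and has mean zero at $\bar\vartheta'$. Summing over these groups,

$$
\mathbb E\sum_GW_G(f_G-f_{I_G})(\bar\vartheta)\le\frac{v^2}r\sum_GW_G^2\le54r.
$$

Finally, $F-F'$ is $2r$-Lipschitz by (9). Together with (10), this proves the bound for one epoch.

At time $t$, the latest epoch has $n>t/4$, so (8) gives the second claim. Uniform weights show that $r_n^2\le2/(n\min_i\delta_i)$. The expected excess risks of the epochs are therefore summable, which gives almost sure convergence. ∎

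**Remark 1.** Suppose that a message can travel only one hop per sampling instant. Spread each epoch over the next $2n$ instants and take $K=\lfloor2n/\tau\rfloor$. For $t\ge8\max\{\tau,1/\min_i\delta_i\}$, the risk is then at most $C(r_t+L\tau/t)$.

**Theorem 2.** Under Assumptions 2–4, Algorithm 2 satisfies

$$
L\big(\mathbb E\|\theta_t-\theta^*\|^2\big)^{1/2}\le C\kappa^3\,(r_t+t^{-2})\qquad\text{for all }t\ge1.
$$

**Proof.** Put $\rho_k=L(\mathbb E\|\vartheta_k-\theta^*\|^2)^{1/2}$. Strong convexity and $\|\nabla F\|\le1$ give $\rho_k\le\kappa$. Write $n=n_k$ and $r=r_n$, and suppose first that $r<1$. Since $\nabla F(\theta^*)=0$,

$$
\mathbb E\|g_k^i\|_1\le\min\big\{1,\ \sqrt d\,(\zeta+n^{-1/2}+\rho_k)\big\}.
$$

Lemma 1a) then yields

$$
\mathbb E\|y_k^i-\nabla f_i(\vartheta_k)\|^2\le2V_{i,n}(\rho_k)\le2(1+\rho_k/r)\,V_{i,n}(r).
$$

Given $\vartheta_k$, these errors are independent and centered. By (7), their weighted sum has second moment at most $2r(r+\rho_k)$, and the weights cause a bias of at most $r$. An exact gradient step contracts distances by $1-1/\kappa$. Hence

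$$
\rho_{k+1}\le\Big(1-\frac1\kappa\Big)\rho_k+r+\sqrt{2r(r+\rho_k)}\le\Big(1-\frac1{2\kappa}\Big)\rho_k+(\kappa+3)r.
$$

The final bound also holds when $r=1$, because $\rho_{k+1}\le\kappa$. By (8), $r_{n_j}\le2q^{k-j}r_{n_k}$ for $j\le k$. Since $1-\frac1{2\kappa}\le q^{-2}$, iteration gives $\rho_{k+1}\le\kappa q^{-2k}+C\kappa^2r_{n_k}$. The last batch completed by time $t$ has $q^k\ge t/(13\kappa)$. Another use of (8) completes the proof. ∎

**Remark 2.** This proof explains (6). Up to a constant, $V_{i,t}(r)$ bounds the variance of a privately rounded gradient at distance $r/L$ from the optimum. The gain over noise comes from the bound $h\|y\|_1$ in Lemma 1a), which is small when gradients are small. The analysis in [1] uses only the bound $h^2/4$ per coordinate.

### 3.2 Privacy Analysis

**Theorem 3.** Under the assumptions of Theorems 1 and 2 respectively, Algorithms 1 and 2 are $(0,\delta_i)$-LDP over the infinite horizon.

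**Proof.** In Algorithm 2, a sample enters one batch gradient and changes it by at most $2/n_k$ in $\ell_1$ norm. By Lemma 1a), the law of that message changes by at most $\delta_i$ in total variation. Every other message has the same conditional law given the past.

In Algorithm 1, the epochs are independent given the streams, and a sample affects at most one of them. A sample of a type I agent is used with probability $\pi_in_i/n\le\delta_i$. If it is not used, the transcript is unchanged.

For types II and III, condition on the elections. The transcript depends on agent $i$'s samples only if $I_G=i$. In that case, given the past, each of its $K$ quantizer inputs changes by at most $2W_G/n$. Lower bounds on conditional Hellinger affinities multiply over rounds. Lemma 1b) and (3) thus bound the conditional total variation by $\sqrt{5K}\,W_G/(nh_G)$. Since $\nu_G\ge w_is_i$, averaging over the elections gives

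$$
\mathrm{TV}\le\frac{w_i'}{W_G}\cdot\frac{\sqrt{5K}\,W_G}{nh_G}\le\frac{2\sqrt5}5\cdot\frac{\sqrt d}{ns_i}\le\delta_i.\qquad∎
$$

### 3.3 Optimality Analysis

Fix $t$, and let $\Pi$ be the transcript up to time $t$. The following lemma is known, and we include its short proof.

**Lemma 3 [19, 20].** Suppose that the agents' data sets are independent and take finitely many values. Then they are independent given $\Pi$. Give each agent two possible data laws, and let $P_A$ be the law of $\Pi$ when exactly the agents in $A$ use their second law. Then

$$
\mathsf T(P_\emptyset,P_{[m]})\le8\sum_i\mathsf T(P_\emptyset,P_{\{i\}}).
$$

**Proof.** Given the past and all the data, the law of a message depends only on the past and the sender's data. So $\Pi$ has a density, with respect to a fixed measure, that is a product of one factor per agent. This gives conditional independence. It also gives $H(P_\emptyset,P_{A\cup B})=H(P_A,P_B)$ for disjoint $A,B$.

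For a partition into $2k$ blocks, the sum of $H^2(P_A,P_B)$ over unordered pairs of blocks is at most $2k\sum_AH^2(P_\emptyset,P_A)$, because $H$ is Hilbertian. Merging blocks along a random perfect matching therefore multiplies $\sum_AH^2(P_\emptyset,P_A)$ by at most $2k/(2k-1)$ in expectation. Start from singletons, padded with empty blocks to a power of two. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. Now apply (3). ∎

The hard instances have $l_i(\theta,x)=-\langle x,\theta\rangle$ with $x\in\{0,\pm e_1,\dots,\pm e_d\}$. For an *amplitude* $a\in(0,1]$, put $k=\min\{d,\lfloor a^{-2}\rfloor\}$ and $\beta=a\sqrt k\le1$. For $\sigma\in\{\pm1\}^k$, the distribution $\Phi_{a,\sigma}$ picks $j\in[k]$ uniformly and returns $\pm e_j$ with probability $(1\pm\beta\sigma_j)/2$. Its mean is $a\sigma/\sqrt k$, padded with zeros. Define, for any $a>0$,

$$
M_i(a)=\frac1t+\frac1{\delta_it}\min\big\{1,\ \sqrt d\,(t^{-1/2}+a)\big\}.
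$$

**Lemma 4.** Consider a $(0,\delta_i)$-LDP algorithm, and let $\Phi^i=\Phi_{a,\sigma}$. Let $P_\pm$ be the law of $\Pi$ when $\sigma_j=\pm1$, while the other signs and the other agents' data have a fixed law. Then

$$
\mathsf T(P_+,P_-)\le C_0\,a^2/M_i(a)
$$

for a universal constant $C_0\ge1$.

**Proof.** Let $S$ be the sum of the $j$th coordinates of agent $i$'s samples. Condition on the other signs, the other agents' data, the positions at which agent $i$ holds $\pm e_j$, its remaining samples, and $z=|S|$. The joint law of these variables does not depend on $\sigma_j$.

If $z=0$, the two conditional laws coincide. Otherwise $S=\pm z$ with probability $(1\pm\gamma\sigma_j)/2$, where

$$
\gamma=\frac{(1+\beta)^z-(1-\beta)^z}{(1+\beta)^z+(1-\beta)^z}\le\min\{1,\beta z\}.
$$

Given $S$, the string of signs at those positions is uniform among strings with that sum. Flipping $z$ uniformly chosen plus signs turns the string with sum $z$ into the string with sum $-z$. The corresponding transcript laws are therefore within $\delta_iz$ in total variation. By convexity, (3) and (4),

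$$
\mathsf T(P_+,P_-)\le Y:=\mathbb E\big[\min\{1,\beta^2S^2\}\min\{1,\delta_i|S|\}\big].\tag{12}
$$

Put $n=t/k$, so that $\beta^2n=a^2t$. We have $|\mathbb ES|=\beta n$, $\operatorname{Var}S\le n$ and $\mathbb E(S-\mathbb ES)^4\le3n^2+4n$. Hence

$$
\begin{aligned}
&\mathbb ES^2\le2\beta^2n^2&&\text{if }\beta^2n\ge1,\\
&\mathbb ES^2\le2n,\quad\mathbb ES^4\le32n(n+1)&&\text{if }\beta^2n<1.
\end{aligned}\tag{13}
$$

In both cases $Y\le2a^2t$. In the first case, $Y\le\delta_i\mathbb E|S|\le2\delta_i\beta n$. In the second, $Y\le\delta_i\beta^2\mathbb E|S|^3\le8\delta_i\beta^2n\sqrt{n+1}$. Either way,

$$
Y\le\frac{C\delta_ia^2t}{\min\{1,\ n^{-1/2}+\beta\}}.
$$

Since $k=d$ or $\beta^2\ge\frac12$, the denominator is at least $2^{-1/2}\min\{1,\sqrt d(t^{-1/2}+a)\}$. Combining this bound with $Y\le2a^2t$ gives $Y\le C_0a^2/M_i(a)$. ∎

**Theorem 4.** For all $m,d,t,\zeta$ and $\delta_1,\dots,\delta_m$, every $(0,\delta_i)$-LDP algorithm has

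$$
\mathbb EF(\theta_t)-F^*\ge c\,r_t
$$

on some instance satisfying Assumptions 1 and 2. The instance has linear losses with $\|\nabla l_i\|_1\le1$. Consequently, the minimax excess risk is of order $r_t$.

**Proof.** See the Appendix.

**Remark 3.** Algorithm 2 is also optimal, for bounded $\kappa$ and $t^3\ge m$. In that range, $t^{-2}\le(mt)^{-1/2}\le r_t$. For the lower bound, use the same distributions with $l_i=\frac14\|\theta-x\|^2$ and $\Theta$ the $\ell_1$ ball. Assumption 4 holds with $\kappa=1$, and $\theta^*$ is the average mean $\mu$. Normalizing an estimate $\hat\mu$ gives linear excess risk at most $2\|\hat\mu-\mu\|$. Hence $\mathbb E\|\theta_t-\theta^*\|\ge cr_t/2$ on some instance.

**Theorem 5.** Let $\zeta=0$, $\epsilon>0$ and $t\ge d\max\{1,1/(\epsilon\sqrt m)\}$.

a) Suppose that changing one sample changes the law of the transcript by at most $\epsilon$ in the metric $H$. Then the worst-case excess risk is at least $c\sqrt d/(\epsilon\sqrt m\,t)$.

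b) Every $(\epsilon,\delta_i)$-LDP algorithm has worst-case excess risk at least $c\min\{r_t,\ \sqrt d/(\epsilon\sqrt m\,t)\}$.

**Proof.** See the Appendix.

## 4 Explicit Rates and Comparison with Noise

**Corollary 1.** a) For equal budgets, the minimax risk satisfies (1).

b) If $\zeta=0$, all $\delta_i\le\sqrt{d/t}$, and $\Delta=\sum_i\delta_i$, then

$$
r_t^2\asymp\min\left\{1,\ \frac1{\Delta t},\ \frac{\sqrt d}{\Delta t^{3/2}}+\frac d{\Delta^2t^2}\right\}.
$$

**Proof.** a) Uniform weights are optimal, so feasibility means $mr^2\ge V_{1,t}(r)$. The least positive solution of $r^2\ge A+Br$ has $r^2\asymp A+B^2$.

b) Feasibility means $r^2\sum_i1/V_{i,t}(r)\ge1$. Put $B=\sqrt d/(\Delta t)$ and $N(r)=\min\{1,\sqrt d(t^{-1/2}+r)\}$. We have $\delta_i\le N(r)$ and $d/(\delta_it)\ge\frac12\sqrt d\,(t^{-1/2}+B)$. Therefore

$$
\tfrac12N(\min\{r,B\})\le\delta_it\,V_{i,t}(r)\le2N(r).
$$

Solving as in a) gives the claim. ∎

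In part b), individual budgets matter only through their sum. We draw three further consequences for equal budgets.

**When privacy is free.** Apart from the trivial case of bounded $mt$, the non-private rate $(mt)^{-1/2}$ is attainable exactly when $\delta$ is at least of order $\min\{1,\sqrt{d/t}\}$. For small $\delta$, privacy thus costs nothing from time $t\asymp d/\delta^2$ onward. No algorithm reaches that point sooner.

**Quantization beats noise.** An adaptive composition of Gaussian or Laplace mechanisms with prescribed sensitivity-to-noise ratios $\epsilon_k$ has $H^2\le\sum_k\epsilon_k^2/8$. Its standard calibration to $(0,\delta)$-LDP takes $\sum_k\epsilon_k^2=O(\delta^2)$, so Theorem 5a) applies. Let $\zeta=0$ and $d\max\{1,1/(\delta\sqrt m)\}\le t\le d/\delta^2$. Every such scheme then has worst-case risk at least

$$
c\,r_t\min\left\{\sqrt m,\ \Big(\frac d{\delta^2t}\Big)^{1/4}\right\},
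$$

however it processes the messages. For $\delta=m^{-3/2}$ and $t=dm$, the factor is of order $\sqrt m$.

**A curator can be unnecessary.** A trusted curator with homogeneous data is a single agent with $mt$ samples. Comparing the two instances of (1) shows that the network matches the curator's optimal rate whenever $\zeta+t^{-1/2}\le\sqrt d/(\delta mt)$.

**Remark 4.** These conclusions depend on Definitions 1 and 2. The $(0,\delta)$ guarantee permits a large privacy loss on a rare event, and the gain over noise exploits this. By Theorem 5a), the gain is unavailable under pure or Gaussian differential privacy. Also, the estimate $\theta_t$ is public. For an estimate that agent $i$ computes from its raw data and keeps secret, Theorem 4 applies with $\delta_i$ replaced by $1$.

## 5 Conclusion

We have determined the minimax rate of distributed online stochastic convex optimization under $(0,\delta_i)$-LDP, up to universal constants. The rate is governed by the variance of stochastic rounding, and no interactive protocol improves on it. Quantized algorithms attain it over an infinite horizon on directed graphs, while Gaussian and Laplace mechanisms can lose a polynomial factor. For general convex losses, our algorithm uses public coins and a bound on the heterogeneity. Whether both can be removed is left open.

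## Appendix

**Proof of Theorem 4.** Fix $0<r<r_t$, so that $r<1$ and $r$ is infeasible. Write $V_i=V_{i,t}(r)$ and $c_0=1/(64C_0)$. Let $\mathcal R$ be the algorithm's worst-case risk. We show that $\mathcal R\ge c_0^2r/64$.

Let $\mu$ be the average of the agents' means. For the linear losses above, $F(\theta)-F^*=\|\mu\|-\langle\mu,\theta\rangle$. The definitions also give

$$
V_i\le M_i(\zeta+r)\le\frac{\zeta+r}a\,M_i(a)\qquad(0<a\le\zeta+r).\tag{14}
$$

Steps I and II analyze two priors. Steps III and IV choose their parameters.

*Step I: Independent signs.* Assume $\zeta>0$, and put

$$
A=\frac1m\Big(\sum_i\min\{\zeta^2,V_i\}\Big)^{1/2}.
$$

Give agent $i$ amplitude $a_i=c_0\min\{\zeta,\sqrt{V_i}\}$ and independent fair signs $\sigma_{ij}$. Assumption 2 holds because $a_i\le\zeta/2$.

Let $y=\min\{(\delta_it)^{-1/2},\sqrt d/(\delta_it)\}$. Then $V_i\le1/t+y^2$ and $M_i(a_i)\ge1/t+\min\{y^2,ya_i\}$. If $y^2\le1/t$ or $y\le a_i$, then $a_i\sqrt{V_i}\le V_i\le2M_i(a_i)$. Otherwise $a_i\sqrt{V_i}\le\sqrt2\,ya_i\le2M_i(a_i)$. Lemma 4 therefore gives

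$$
\mathbb E\big[(\mathbb E[\sigma_{ij}\mid\Pi])^2\big]\le\frac{2C_0a_i}{\sqrt{V_i}}\le\frac1{32}.
$$

Regard the signs as part of each agent's data. By Lemma 3, signs of different agents are independent given $\Pi$, so their conditional means are orthogonal. Thus $\mathbb E\|\mathbb E[\mu\mid\Pi]\|^2\le\frac1{32}\mathbb E\|\mu\|^2$, where $\mathbb E\|\mu\|^2=c_0^2A^2$.

Since $\mu$ is a sum of vectors with independent fair signs, $\mathbb E\|\mu\|^4\le3(\mathbb E\|\mu\|^2)^2$. Hölder's inequality gives $\mathbb E\|\mu\|\ge c_0A/\sqrt3$. Hence

$$
\mathcal R\ge\mathbb E\|\mu\|-\mathbb E\big\|\mathbb E[\mu\mid\Pi]\big\|\ge c_0A/4.\tag{15}
$$

*Step II: Correlated signs.* Take an amplitude $a$, a set $B\subseteq[m]$, and numbers $\alpha_i\in[0,1]$ for $i\in B$. Draw $b\in\{\pm1\}^k$ uniformly. Given $b$, draw independent signs $\sigma_{ij}$ with mean $\alpha_ib_j$. Agent $i\in B$ samples from $\Phi_{a,\sigma_i}$, and all other agents receive $x=0$. Put

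$$
\bar a=\frac am\sum_{i\in B}\alpha_i,\qquad \varphi=\frac am\Big(\sum_{i\in B}(1-\alpha_i^2)\Big)^{1/2}.
$$

Then $\bar\mu=\mathbb E[\mu\mid b]=\bar a\,b/\sqrt k$ and $\mathbb E\|\mu-\bar\mu\|\le\varphi$.

Let $T_i$ be any upper bound for the divergence in Lemma 4. Condition on all coordinates of $b$ except $b_j$. For either value of $b_j$, the agents' data are independent. By (4), switching only agent $i$ between its two laws gives divergence at most $\alpha_i^2T_i$. Lemma 3 and Jensen's inequality yield

$$
\mathbb E\big[(\mathbb E[b_j\mid\Pi])^2\big]\le8\sum_{i\in B}\alpha_i^2T_i.
$$

If the right side is at most $\frac14$, then $\mathbb E\langle\bar\mu,\theta_t\rangle\le\bar a/2$. Replacing $\bar\mu$ by $\mu$ changes the risk by at most $2\varphi$. So, whenever these instances satisfy Assumption 2,

$$
\sum_{i\in B}\alpha_i^2T_i\le\frac1{32}\quad\Longrightarrow\quad\mathcal R\ge\frac{\bar a}2-2\varphi.\tag{16}
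$$

*Step III: The case $\zeta\le r/2$.* Every probability vector satisfies the first condition of (7). Taking $w_i\propto1/V_i$, infeasibility gives $r^2\sum_i1/V_i<1$.

Apply Step II with $B=[m]$, $\alpha_i=1$ and $a=c_0r$. All agents have the same distribution, and $\varphi=0$. By Lemma 4 and (14), we may take $\sum_iT_i\le2C_0c_0=\frac1{32}$. Hence $\mathcal R\ge c_0r/2$.

*Step IV: The case $\zeta>r/2$.* Choose $\lambda>0$ so that the numbers $u_i=\min\{\zeta,\lambda V_i\}$ have average $r/2$. Put

$$
Z=\sum_i\frac{u_i}{V_i},\qquad J=\sum_i\frac{u_i^2}{V_i},\qquad w_i=\frac{u_i}{ZV_i}.
$$

An agent with $u_i<\zeta$ has the largest weight, so its weight is at least $1/m$. At most $mr/(2\zeta)$ agents have $u_i=\zeta$. Therefore $\|w-\mathbf 1/m\|_1\le r/\zeta$, and infeasibility gives

$$
J/Z^2=\sum_iw_i^2V_i>r^2.
$$

As functions of $V_i$, the weight $w_i$ is nonincreasing and $u_i$ is nondecreasing. Chebyshev's sum inequality gives $J/Z=\sum_iw_iu_i\le r/2$. The two inequalities imply $J<\frac14$.

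Apply Step II with $B=\{i:V_i>\zeta^2\}$, $a=\zeta/2$ and $\alpha_i=c_0u_i/a\le1$. Assumption 2 holds. By Lemma 4 and (14), we may take

$$
\sum_{i\in B}\alpha_i^2T_i\le6C_0c_0^2J\le\tfrac1{32}.
$$

By Cauchy–Schwarz, $\frac1m\sum_{i\notin B}u_i\le\sqrt J\,A\le A/2$, so $\bar a\ge c_0(r-A)/2$. Also $\varphi\le\zeta\sqrt{|B|}/(2m)\le A/2$. Thus (16) gives

$$
\mathcal R\ge c_0(r-A)/4-A.
$$

If $A\le c_0r/16$, this is at least $c_0r/8$. Otherwise (15) gives $\mathcal R\ge c_0^2r/64$. Letting $r\uparrow r_t$ completes the proof. ∎

**Proof of Theorem 5.** We first show that changing $z$ samples of agent $i$ gives

$$
\mathsf T\le2\epsilon^2z^2+6\delta_iz,\tag{17}
$$

with the second term absent in case a). In case a), this follows from the triangle inequality for $H$ and (3).

In case b), it is trivial if $\epsilon z>1$. Otherwise, group privacy makes the two laws $(\epsilon z,\,ez\delta_i)$-indistinguishable. Their densities then satisfy $|p-p'|\le2\epsilon z\min\{p,p'\}+g$, where

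$$
g=(p-e^{\epsilon z}p')_++(p'-e^{\epsilon z}p)_+\le p+p',\qquad \int g\le2ez\delta_i.
$$

Squaring, dividing by $2(p+p')$ and integrating gives (17).

Let $r$ be half of $\sqrt d/(\epsilon\sqrt m\,t)$ in case a), and half of the minimum of this number and $r_t$ in case b). The condition on $t$ gives $r\le d^{-1/2}$. Take $a=c_1r$ with $c_1\le1$, so that $k=d$ and $n=t/d\ge1$. By (13),

$$
\mathbb E\big[S^2\min\{1,\beta^2S^2\}\big]\le64\beta^2n^2=64a^2t^2/d.
$$

Repeat the proof of Lemma 4, using (17) and the convexity of $\mathsf T$ over the coupling of the two sign strings. This gives the bound

$$
T_i=\frac{128\,\epsilon^2a^2t^2}d+\frac{6C_0a^2}{M_i(a)},
$$

again without the second term in case a). In case b), $r$ is infeasible, so $\sum_ia^2/M_i(a)\le c_1$ by (14), as in Step III. Hence $\sum_iT_i\le128c_1^2+6C_0c_1\le\frac1{32}$ for a small universal $c_1$. Now (16), with $B=[m]$ and $\alpha_i=1$, gives $\mathcal R\ge c_1r/2$. ∎
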